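# A Short Proof of the Decomposition of Levin Randomness Deficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vovk, Gammerman and Saunders stated in 1999 that the Levin iid deficiency of a finite sequence equals, up to an additive constant, the iid deficiency of its configuration plus its permutation deficiency given that number. We prove this for sequences over any computable metric space. The standard argument for such formulas uses a separate construction for each of the two inequalities, one of which stops an enumeration before it overspends a budget. We obtain both inequalities from a single explicit series, with no stopping rule. The same series yields the universal tests that appear in the statement.

## 1 INTRODUCTION

A finite data sequence can refute the iid assumption in two ways:

- its elements may come in an implausible order;
- its configuration, that is, the bag of its elements, may itself be implausible.

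Theorem 3 of Vovk, Gammerman and Saunders [12] (1999) says that these two kinds of evidence add up to the Levin iid deficiency. It is the central link in that paper between the iid and exchangeability models, and it is given there without proof. We prove it for every computable metric sample space.

The binary case is due to Vovk [9] (1986). Its proof, published in 2016, defines deficiency as an infimum over the Bernoulli parameter and combines a special estimator with a theorem of Vovk and V'yugin [13] (1993). Vovk [11] (2025) restates the result for finite sample spaces. The version without computability requirements, and without the condition in the last term, is proved in Vovk [10] (2019) by dividing a test by its average over permutations. That division does not preserve semicomputability, which is the whole difficulty of the algorithmic version.

The simplest way we know of meeting this difficulty comes from the Levin–Gács formula for the complexity of a pair (Gács [3], 1974; Levin [7], 1984, Lemma 2). Its version for deficiencies is the theorem of [13], presented by Bauwens et al [1] (2017, Section 7). That argument adapts to our setting, and it has two constructions:

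- for the lower bound, conditional tests are summed over the values of the condition below a semicomputable threshold;
- for the upper bound, a rescaled universal test is *trimmed*: it is enumerated under a stopping rule, and one verifies both that the result is a test and that the rule never fires for the correct condition.

We keep the outline of that argument, including the averaging step and the idea of summing over conditions. Our contribution is to replace both constructions by one formula, in which each term of a series is discounted according to the mass accumulated so far. The formula rests on the classical comparison of a sum with an integral that underlies the Abel–Dini theorem (see Knopp [6], 1951).

The proof is in Section 3. It uses neither Kolmogorov complexity nor any result of [12]. Section 4 shows that the universal tests exist, so that even Lemma 1 of [12] is not assumed.

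## 2 TESTS AND LOTTERIES

The computability structure of the sample space $Z$ is left open in [12]. We take the standard one: $Z$ is a *computable metric space*, with a metric $\rho$ and a dense sequence of *ideal points* whose mutual distances are uniformly computable (Gács [4], 2005; Hoyrup and Rojas [5], 2009). This covers finite and countable discrete spaces, $\mathbb R^m$ and $\ell_2$; compactness is not required. Let $Z^*$ be the union of the spaces $Z^n$, $n\ge1$, each with the maximum metric.

A function $f:Z^*\to[0,\infty]$ is *semicomputable* (from below) if it is the supremum of a computable sequence of computable real-valued functions. We use the following routine facts, all of which hold uniformly in any integer parameters.

- Every semicomputable function is the sum of a computable series of nonnegative computable functions.
- Semicomputability is preserved by products, by sums of uniformly semicomputable series, by permuting the arguments, and by substitution into a computable function that is nondecreasing in the argument substituted.

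An *iid lottery* is a semicomputable $f$ with $\int f\,dP^n\le1$ for all $n$ and all probability distributions $P$ on $Z$. An *exchangeability lottery* satisfies this inequality for all exchangeable distributions on $Z^n$. A *Levin test* is a function $t$ with values in $\mathbb Z\cup\{\infty\}$ such that $2^t$ is a lottery. A *conditional* lottery or test is a family of lotteries or tests, indexed by $k\in\mathbb Z$, that is semicomputable uniformly in $k$.

The *configuration* $\operatorname{conf}(z)$ is the multiset of the entries of $z$. A function is *bag-invariant* if it depends only on the configuration. A test is *universal* in a class if it is largest there up to an additive constant. We fix

- a universal iid test $d^{\rm L}_{\rm iid}(z)$;
- a universal bag-invariant iid test $d^{\rm L}_{\rm iid}(\operatorname{conf}(z))$;
- a universal conditional exchangeability test $d^{\rm L}_{\rm exch}(z\mid k)$, the *permutation deficiency*.

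We abbreviate
$$T(z)=2^{d^{\rm L}_{\rm iid}(z)},\qquad D(z)=d^{\rm L}_{\rm iid}(\operatorname{conf}(z)),\qquad X_k(z)=2^{d^{\rm L}_{\rm exch}(z\mid k)}.$$
The signs $=^+$ and $\le^\times$ denote equality up to an additive constant and inequality up to a constant factor. Constants never depend on $z$, its length, or $k$.

**Range.** Every lottery $f$ is finite: taking for $P$ the empirical distribution of $z\in Z^n$ gives $f(z)\le n^n$. Since $0$ is a test, $D$ is bounded below by some integer $k_0$.

**Rounding.** Given a lottery $f$, let $t$ be the largest integer with $2^t<(1+f)/2$. Then $t$ is a Levin test and $2^t\ge f/4$. This operation preserves bag-invariance and is uniform in conditions. So $T$, $2^D$ and $X_k$ are largest lotteries of their kinds, up to constant factors.

**Averaging.** For $z\in Z^n$ put
$$\bar f(z)=\frac1{n!}\sum_\pi f(z_{\pi(1)},\dots,z_{\pi(n)}),$$
the sum being over all permutations. The functions $f$ and $\bar f$ have the same integral under every exchangeable distribution, and $\bar f(z)$ is itself the integral of $f$ under such a distribution. Therefore, for semicomputable $f$,

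1. $f$ is an exchangeability lottery if and only if $\bar f\le1$;
2. $f$ is an iid lottery if and only if $\bar f$ is.

## 3 THE DECOMPOSITION

The following is Theorem 3 of [12].

**Theorem 1** *Let $Z$ be a computable metric space. For $z$ ranging over $Z^*$,*
$$d^{\rm L}_{\rm iid}(z)=^+d^{\rm L}_{\rm iid}(\operatorname{conf}(z))+d^{\rm L}_{\rm exch}\bigl(z\mid d^{\rm L}_{\rm iid}(\operatorname{conf}(z))\bigr).$$

If $b>0$, $a_i\ge0$ and $s_i:=a_1+\dots+a_i\le A_i$ are real numbers, then
$$\sum_i a_i\Bigl(\frac b{b+A_i}\Bigr)^2\le\int_0^\infty\Bigl(\frac b{b+s}\Bigr)^2ds=b,\tag{1}$$
because the $i$th term is at most the integral over $[s_{i-1},s_i]$, where $s_0=0$.

**Lemma 1** *Let $f_i$ be uniformly semicomputable, and let $A_i\ge\bar f_1+\dots+\bar f_i$ be uniformly computable and bag-invariant. Let $b:Z^*\to(0,\infty)$ be semicomputable and bag-invariant. Then*
$$g=\sum_i f_i\Bigl(\frac b{b+A_i}\Bigr)^2\tag{2}$$
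*is semicomputable, uniformly in any integer parameters, and $\bar g\le b$.*

**Proof** The weights are nondecreasing in $b$, so $g$ is semicomputable. They are bag-invariant, so $\bar g$ is the left-hand side of (1) with $a_i=\bar f_i$. ∎

**Proof of Theorem 1** We show that $T(z)$ and $2^{D(z)}X_{D(z)}(z)$ agree up to a constant factor.

*Lower bound.* Apply the lemma with
$$f_k=2^kX_k\quad(k\ge k_0),\qquad A_k=2^{k+1},\qquad b=2^D,$$
which is legitimate because $\bar X_k\le1$. As $\bar g\le2^D$, the function $g$ is an iid lottery. Keeping only the term $k=D(z)$ of (2), we get
$$\tfrac19\,2^{D(z)}X_{D(z)}(z)\le g(z)\le^\times T(z).$$

*Upper bound.* Write $T=\sum_it_i$ with $t_i\ge0$ uniformly computable. For each $k\in\mathbb Z$ apply the lemma with
$$f_i=t_i,\qquad A_i=\bar t_1+\dots+\bar t_i,\qquad b=2^k,$$
and call the result $g_k$. As $\bar g_k\le2^k$, the family $2^{-k}g_k$ is a conditional exchangeability lottery, so $g_k\le^\times2^kX_k$. Since $\bar T$ is a bag-invariant iid lottery, $A_i\le\bar T\le c\,2^D$ for a constant $c$. For $k=D(z)$, every weight in (2) is therefore at least $(1+c)^{-2}$ at $z$, and
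$$(1+c)^{-2}\,T(z)\le g_{D(z)}(z)\le^\times2^{D(z)}X_{D(z)}(z).\qquad∎$$

**Remark 1** Replacing the weight in (2) by the indicator of $A_i<b$ gives back, up to constant factors in $b$, the two constructions described in the introduction. A sharp cutoff must compare real numbers at every stage and must be placed according to the constant $c$. The weight in (2) never vanishes, so it requires neither, and $c$ enters only in the final estimate.

**Remark 2** This section uses only the facts listed in Section 2. It therefore applies to any other computability structure on $Z$ for which those facts hold and the three universal tests exist.

## 4 EXISTENCE OF THE UNIVERSAL TESTS

Any proof of Theorem 1 presupposes that its three terms are defined. Universal tests for effectively compact classes of distributions are well known (Bienvenu et al [2], 2011), but the iid class need not be compact. We give a direct construction, again from (1).

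**Theorem 2** *For every computable metric space $Z$, the three universal tests of Section 2 exist.*

**Proof** By rounding, it suffices to find largest lotteries. We use the standard description of semicomputable functions [4, 5]: they are exactly the functions
$$f(z)=\sup\{q:(u,r,q)\in W,\ \rho(z,u)<r\},$$
where $W$ is an enumerable set of triples, $u$ is a finite sequence of ideal points, and $r>0$, $q\ge0$ are rational. Here $\sup\emptyset=0$, and sequences of different lengths are at distance $\infty$. All such $W$ can be listed effectively, and so can all enumerable families $(W_k)_{k\in\mathbb Z}$.

From each description we construct, effectively, a lottery $g$ such that $g\ge f/4$ whenever $f$ is a lottery. If $g^{(e)}$ comes from the $e$th description, then $\sum_{e\ge1}2^{-e}g^{(e)}$ is a largest lottery.

*Approximations.* Add to $W$ all triples with $q=0$, and all $(u',r',q)$ such that $\rho(u,u')+r'<r$ for some $(u,r,q)\in W$. This does not change $f$. List the resulting triples as $(u_l,r_l,q_l)$, $l\ge1$, and put
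$$F_i(z)=\max_{l\le i}q_l\Bigl(1-\frac{2\rho(z,u_l)}{r_l}\Bigr)^+,\qquad G_i(z)=\max_{l\le i}q_l\Bigl(1-\frac{\rho(z,u_l)}{r_l}\Bigr)^+,$$
where $x^+=\max(x,0)$. These functions are uniformly computable, and $F_i\le G_i\le f$.

Moreover, $F_i$ increases to $f$. Indeed, suppose $(u,r,q)\in W$ and $\rho(z,u)<r$. Fix a rational $r'>0$ with $\rho(z,u)+r'<r$. The triple $(u',r',q)$ is listed for every ideal $u'$ close enough to $z$, and its contribution tends to $q$ as $u'\to z$. Thus $f=\sum_it_i$, where $t_i=F_i-F_{i-1}\ge0$ and $F_0=0$.

*Exchangeability.* Apply Lemma 1 with $f_i=t_i$, $A_i=\bar F_i$ and $b=1$. Then $\bar g\le1$. If $\bar f\le1$, every weight is at least $1/4$, so $g\ge f/4$. The construction is uniform in the condition $k$.

*The iid model.* Let $S_i$ be the finite set of ideal points occurring in $u_1,\dots,u_i$, and let
$$A_{i,n}=\max_Q\int G_i\,dQ^n,$$
where $Q$ ranges over the distributions on $S_i$. This is the maximum over a simplex of a polynomial with computable coefficients, so it is uniformly computable.

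Let $\phi$ send each point of $Z$ to its nearest point in $S_i$, ties being broken by index, and apply $\phi$ to sequences entrywise. This map is Borel. For $l\le i$ the triangle inequality gives $\rho(\phi(z),u_l)\le2\rho(z,u_l)$, and hence $F_i(z)\le G_i(\phi(z))$. The image of $P^n$ under $\phi$ has the form $Q^n$ with $Q$ on $S_i$. Consequently $\int F_i\,dP^n\le A_{i,n}$ for every $P$.

Define
$$g(z)=\sum_i\frac{t_i(z)}{(1+A_{i,n})^2},\qquad z\in Z^n.$$
Inequality (1), with $a_i=\int t_i\,dP^n$ and $b=1$, shows that $g$ is an iid lottery. If $f$ is an iid lottery, then $G_i\le f$ gives $A_{i,n}\le1$, so $g\ge f/4$.

*Bags.* Let $h$ be a largest iid lottery. Then $\bar h$ is a bag-invariant iid lottery, and any other such lottery $f$ satisfies $f=\bar f\le^\times\bar h$. ∎

## 5 CONCLUSION

The two inequalities in the decomposition of Levin iid deficiency are instances of the same series (2):

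- for the lower bound, the series runs over the conditions and the budget $b$ is the bag lottery;
- for the upper bound, it runs over the increments of the iid lottery and the budget is set by the condition.

The trimming argument is already short, so the saving in length over it is modest. The simplification is that two constructions become one, and that the stopping rule and its verification disappear, both from the proof of the decomposition and from the construction of the universal tests.
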